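# Adaptive Control of Jump Linear Systems Beyond Markov Switching: Universality and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning to control a jump linear system usually assume that the modes form a Markov chain. We ask when a single controller can be optimal under every stationary ergodic switching law. We first give a controller that knows neither the system matrices nor the switching law, and starts without a stabilizing gain. It attains the optimal average cost almost surely whenever some finite-memory gain is conditionally mean-square stabilizing. This covers every stabilizable Markov chain of any order. If the plant is stabilizable under arbitrary switching, it covers every ergodic law. We then prove a converse for all plants outside an algebraic set of measure zero. If the plant is not stabilizable under arbitrary switching, every controller has infinite average cost under some ergodic law for which an informed controller has bounded cost. For generic plants, uniform stabilizability is therefore the exact condition for universal control.

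## 1 Introduction

A jump linear system moves among finitely many linear models, called modes. Sattar et al. [1] study its adaptive quadratic control when the modes form an ergodic Markov chain. Starting from a mean-square stabilizing controller, they estimate the system and transition matrices and obtain $\tilde O(\sqrt T)$ regret. Uniform stability, meaning stability under arbitrary switching, serves in their work to sharpen the tail bounds. They mention non-Markovian switching as a possible extension.

We study the broadest stationary version of that extension. *For which plants is there one controller that performs as well as a controller that knows the switching law, whatever that law is?*

For sequential decisions with bounded loss and no state, such universal schemes are classical [6]. They are allowed to err on a vanishing fraction of the time steps. In control, consecutive errors multiply, so a vanishing fraction of the steps can carry nearly all of the cost. Consider the two-mode plant
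$$A_i=\begin{bmatrix}a&(-1)^i\\0&0\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix},\qquad i=1,2. \tag{1.1}$$
Its input acts with a sign that is revealed one step too late. For every $a$, it is mean-square stabilizable under any Markov chain that switches rarely enough. Our results show that it has a universal controller exactly when $|a|<1$.

**Contributions:**

- **A universal controller.** Algorithm 1 attains the optimal average cost under a finite-memory stabilizability condition (Theorem 1). The benchmark may use the switching law and the entire past. The condition includes the setting of [1], and no initial stabilizing controller is needed.
- **Impossibility.** Suppose a plant is stabilizable with a preview of the modes but is not uniformly stabilizable. Then no controller keeps the average cost finite under all ergodic laws of finite optimal cost, even if it knows the plant (Theorem 2).
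- **An exact criterion.** Generic plants are stabilizable with preview, so the two results give a necessary and sufficient condition for them (Corollary 1).

## 2 Related Work

Table 1 compares our results with [1].

• **Adaptive Control of Jump Systems:** Regret bounds under Markov switching appear in [1, 3], building on the theory in [2]. Criteria for adaptive stabilizability with unobserved Markov modes are given in [4, 5]. Here the modes are observed and their law is unrestricted.

• **Universal Prediction:** Mixing countably many finite-memory experts is a standard route to universality for ergodic processes [6, 7]. We borrow this device. Our converse is in the spirit of the negative results on pointwise prediction in [8]. Those results concern rare errors, which do not affect an average of bounded losses.

• **Switched Systems and Switching Controllers:** Path-dependent uniform stabilization, with and without preview, is studied in [9, 10]. Searching a dense list of controllers until one passes a test goes back to Mårtensson [11].

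• **Control without Markov Structure:** For unknown time-varying systems, [12] bounds regret against restricted policy classes in terms of the variability of the dynamics. Finite-memory learning under dependent noise is studied in [13]. To our knowledge, no earlier work attains the optimal quadratic cost under all ergodic switching laws, or determines when this is possible.

| Result | Switching law | Requirement | Initial stabilizer | Conclusion |
|---|---|---|---|---|
| [1] | Markov | mean-square stabilizable | needed | $\tilde O(\sqrt T)$ regret |
| Theorem 1 | Markov of any order, or positive hidden Markov | finite optimal cost | none | optimal average cost |
| Theorem 1 | any ergodic law | uniformly stabilizable | none | optimal average cost |
| Theorem 2 | ergodic, finite optimal cost | generic plant, not uniformly stabilizable | none | every controller fails on some law |

*Table 1: Comparison with the Markov setting.*

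## 3 Preliminaries and Problem Setup

**Notations:** We write $[s]=\{1,\dots,s\}$ and $\omega_{r:t}=(\omega_r,\dots,\omega_t)$. A word is a finite sequence of modes. The Euclidean and spectral norms are both $\|\cdot\|$. For a sequence $y$, set
$$\|y\|_{\rm av}^2=\limsup_{T\to\infty}\frac1T\sum_{t<T}\|y_t\|^2 .$$
Let $\ell_t=\log(t+3)$, and let $\mathrm{clip}_t$ be the projection onto the centered ball of radius $\ell_t$. A vector $h\in\mathbb R^{n+p}$ has state part $h^x$ and input part $h^u$.

### 3.1 Jump Linear Systems with Ergodic Switching

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^p$ satisfy
$$x_{t+1}=\Theta_{\omega_t}h_t+w_t,\qquad x_0=0,\qquad \Theta_i=[A_i\ \ B_i],\quad h_t=(x_t,u_t).$$
We call $\Theta_{1:s}$ the plant. The noise $(w_t)_{t\in\mathbb Z}$ is i.i.d. $\mathcal N(0,\sigma_w^2I)$ with $\sigma_w>0$. The modes $(\omega_t)_{t\in\mathbb Z}$ are independent of the noise and have a stationary ergodic law $\mu$. The joint process is then ergodic.

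A controller chooses $u_t$ measurably from $x_{0:t}$, $\omega_{0:t}$ and independent private randomness. Let $\mathcal F_t=\sigma(\omega_r,w_{r-1}:r\le t)$. A sequence is *adapted* if its $t$-th term is determined by $\mathcal F_t$ and the private randomness.

**Definition 1 (Block gain).** A block gain $U$ of length $m$ assigns a matrix $U(\alpha)\in\mathbb R^{p\times n}$ to each word $\alpha$ of length $1,\dots,m$. To *run $U$ on a signal $e$ from time $\tau$*, cut time into blocks starting at $\tau,\tau+m,\dots$ and output $v_t=U(\omega_{t':t})e_{t'}$, where $t'$ is the start of the current block.

If $e$ and $v$ are the state and input of the noise-free plant, then $e_{t'+m}=\Phi_U(\omega_{t':t'+m-1})e_{t'}$ for a matrix $\Phi_U$.

**Definition 2 (Stabilizability).**

- (a) The plant is *uniformly stabilizable* if some block gain has $\|\Phi_U(\alpha)\|\le1/2$ for all $\alpha\in[s]^m$.
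- (b) It is *block stabilizable under $\mu$* if some block gain has $\mathbb E[\|\Phi_U(\omega_{0:m-1})\|^2\mid\omega_{\le0}]\le1/4$ almost surely.
- (c) It is *stabilizable with preview* if there is $m_0$ with the following property. For each $\alpha\in[s]^{m_0}$, some input sequence, linear in $x_0$ and depending on all of $\alpha$, gives $\|x_{m_0}\|\le\|x_0\|/2$ in the noise-free plant.

Property (a) implies (c), and it implies (b) for every $\mu$. The uniform stability assumption of [1] implies (a).

Property (c) is generic. It holds if the reachability matrix of each word of length $n$ has rank $n$. These finitely many rank conditions hold when all modes equal one controllable pair. Hence they fail only on a proper algebraic subset of plants.

### 3.2 Adaptive Quadratic Control

The stage cost is $c_t(h)=h^\top M_{\omega_t}h$, where $M_i=\mathrm{diag}(Q_i,R_i)\succ0$ is known. Let $\mathcal H=L^2(\mathcal F_0;\mathbb R^{n+p})$. We identify an element of $\mathcal H$ with the stationary process formed by its time shifts. For any sequence $h$, define the residual
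$$r_t(h)=\Theta_{\omega_t}h_t+w_t-h^x_{t+1}.$$
The optimal cost is
$$J^\star=\inf\{\mathbb E\,c_0(h_0):h\in\mathcal H,\ r(h)=0\},\qquad\inf\emptyset=\infty .$$
The feasible set is closed and affine, so there is a unique minimizer $h^\star$ when $J^\star<\infty$.

For an ergodic, mean-square stabilizable Markov chain, completing the square shows that $J^\star$ is the usual Riccati cost used in [1]. In general, Lemma 1 shows that every controller, even one that knows $\mu$, satisfies $\liminf_T\frac1T\sum_{t<T}c_t(h_t)\ge J^\star$ almost surely.

For many laws, block stabilizability asks for nothing more than finite optimal cost.

**Proposition 1.** Suppose there are $k\ge0$ and $\kappa\ge1$ such that, almost surely and for all words $\alpha$,
$$\kappa^{-1}\mathbb P(\omega_{1:|\alpha|}=\alpha\mid\omega_{-k:0})\le\mathbb P(\omega_{1:|\alpha|}=\alpha\mid\omega_{\le0})\le\kappa\,\mathbb P(\omega_{1:|\alpha|}=\alpha\mid\omega_{-k:0}). \tag{3.1}$$
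If $J^\star<\infty$, then the plant is block stabilizable under $\mu$.

Condition (3.1) holds for Markov chains of any finite order. It also holds for finite hidden Markov models whose transition matrix has positive entries.

## 4 Universal Adaptive Control

Fix a countably infinite family $\mathcal D$ of bounded Lipschitz functions of finite windows $(\omega_{-k:0},w_{-k:-1})$ that is dense in $\mathcal H$ for every $\mu$ and $\sigma_w$. To obtain one, take for each $k$ countably many such functions that uniformly approximate every compactly supported continuous function.

List all pairs $(f_k,U_k)_{k\ge1}$, where $f_k\in\mathcal D$ and $U_k$ is a block gain with rational entries. Each rational gain occurs infinitely often in this list.

**Algorithm 1 (Universal jump LQR).** Set $j=1$ and $\tau=0$. At each time $t\ge0$, observe $x_t$ and $\omega_t$, and do the following.

1. **Estimate.** With sums over the times $r<t$ at which $\omega_r=i$, set
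$$\hat\Theta_{t,i}=\Big(\sum x_{r+1}h_r^\top\Big)\Big(I+\sum h_rh_r^\top\Big)^{-1}.$$
For $t\geq1$, set $\hat w_{t-1}=\mathrm{clip}_{t-1}(x_t-\hat\Theta_{t-1,\omega_{t-1}}h_{t-1})$.

2. **Simulate.** For each $k$, let $\hat f_{k,t}$ be $f_k$ evaluated on the latest window of $(\omega,\hat w)$, with fixed default values at negative times. Define $h^k_t=(x^k_t,u^k_t)$ by $x_0^k=0$ and
$$x^k_t=\hat\Theta_{t-1,\omega_{t-1}}h^k_{t-1}+\hat w_{t-1},\qquad u^k_t=\hat f^u_{k,t}+v^k_t .$$
Here $v^k$ is obtained by running $U_k$ on $e^k_t=x^k_t-\hat f^x_{k,t}$ from time $0$.

3. **Mix.** Let $C_{t,k}=\sum_{r\le t}c_r(h^k_r)$, and define probabilities $q_{t,k}\propto2^{-k}\exp(-C_{t,k}/\sqrt{t+1})$. Set
$$\bar h_t=\sum_kq_{t,k}h^k_t,\qquad\tilde h_t=\mathrm{clip}_t(\bar h_t),\qquad e_t=x_t-\tilde h^x_t .$$

4. **Test.** Call $t$ *calm* if $\sum_{r<t}\|h_r\|^2\le t^{1.1}$. If $t>\tau$ is a block boundary of $U_j$, compute
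$$E_t=\sum_{r=\tau}^{t-1}\|(e_r,v_r)\|^2,\qquad\hat E_t=\sum_{r=\tau}^{t-1}\|e_{r+1}-\hat\Theta_{t,\omega_r}(e_r,v_r)\|^2 .$$
Let $D_t=\hat E_t+t/\ell_t$ if $t$ is calm, and $D_t=t^{1.05}$ otherwise. If $E_t>j^3(\|e_\tau\|^2+D_t)$, set $j\leftarrow j+1$ and $\tau\leftarrow t$.

5. **Act.** Obtain $v_t$ by running $U_j$ on $e$ from time $\tau$. Draw $z_t\sim\mathcal N(0,I_p)$ independently and apply
$$u_t=\tilde h^u_t+v_t+(t+1)^{-1/4}z_t .$$

The series in step 3 converges absolutely, because $ye^{-y}$ is bounded on $[0,\infty)$.

**Theorem 1 (Universal optimality).** Suppose the plant is block stabilizable under the stationary ergodic law $\mu$. Then $J^\star<\infty$, and Algorithm 1 satisfies, almost surely,
$$\|h-h^\star\|_{\rm av}=0\qquad\text{and}\qquad\lim_{T\to\infty}\frac1T\sum_{t<T}c_t(h_t)=J^\star .$$

**Proof sketch.** The test fails only finitely often, which makes the estimates consistent. The mixture $\bar h$ then has average cost at most $J^\star$. Its weights move slowly, so it obeys the dynamics up to a residual of vanishing mean. A duality argument shows that any adapted sequence with these two properties approaches $h^\star$ in mean square. Finally, the test forces the true trajectory to track the mixture. Appendix B gives the full proof. ∎

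The algorithm never certifies that its final gain is stabilizing. The inequality checked in step 4 is all that the proof needs from that gain.

## 5 Limits of Universal Control

**Theorem 2 (Impossibility).** Suppose the plant is stabilizable with preview but not uniformly stabilizable. There is a constant $C$, depending only on the plant and the cost matrices, with the following property. For every controller, which may know the plant and $\sigma_w$, there is a stationary ergodic law $\mu$ such that:

- (i) a controller that knows $\mu$ achieves $\limsup_T\frac1T\sum_{t<T}c_t(h_t)\le C\sigma_w^2$ almost surely, and $J^\star\le C\sigma_w^2$;
- (ii) the given controller has $\limsup_T\frac1T\sum_{t<T}c_t(h_t)=\infty$ almost surely.

**Proof sketch.** A minimax argument produces random words on which every causal controller pays an arbitrarily large cost per step. We draw one word for each level of difficulty and freeze these words into a codebook. The switching process occasionally plays a word, preceded by a header that identifies it. An informed controller reads the header and obtains a preview. A controller without the codebook pays the full price at each word's first appearance. Appendix C gives the full proof. ∎

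**Corollary 1 (Dichotomy).** For a plant that is stabilizable with preview, and hence for a generic plant, the following are equivalent.

1. The plant is uniformly stabilizable.
2. Algorithm 1 attains $J^\star$ almost surely under every ergodic law with $J^\star<\infty$.
3. Some controller has almost surely bounded average cost under every ergodic law with $J^\star<\infty$.

*Proof.* Theorem 1 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Theorem 2 gives 3 ⇒ 1. ∎

In example (1.1), a preview of the next mode lets the controller reach zero in two steps. If $|a|<1$, zero input is uniformly stabilizing. If $|a|\ge1$, some choice of mode keeps $|x^{(1)}|+|x^{(2)}|/2$ from decreasing at each step, whatever the input. For $|a|>1$ this remains true after small perturbations of all the matrices. Both sides of the dichotomy therefore contain open sets of plants.

## 6 Conclusions and Discussion

Mean-square stabilizability suffices for learning when the modes form a finite Markov chain. Over all ergodic laws, a generic plant needs uniform stabilizability, and this is also sufficient. Theorem 1 moreover gives an asymptotic form of stabilization from a single trajectory, a problem raised in [1, Section 6.1].

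The results have three limitations. We claim no regret rate, and over all ergodic laws even the mode frequencies can converge arbitrarily slowly. Algorithm 1 uses an infinite mixture, so it establishes existence and is not an efficient method. Finally, plants that are not stabilizable with preview, such as unstable plants with an unactuated mode, are covered by Theorem 1 but not by Corollary 1.

## Appendix A: Preliminaries

The constant $C$ may change from line to line. Constants in almost sure $O(\cdot)$ bounds may be random. We use three standard facts.

- **(F1)** [14, Lemma 2] Let $\xi_t$ be martingale differences with bounded conditional variances, and let $a_t$ be predictable. For each $\epsilon>0$, almost surely $\sum_{t<T}a_t\xi_t=O\big((1+\sum_{t<T}a_t^2)^{1/2+\epsilon}\big)$.
- **(F2)** [15, Theorem 1] Let the vectors $a_t$ be predictable with respect to the Gaussian noise $w_t$, and set $V_T=I+\sum_{t<T}a_ta_t^\top$. Almost surely $\|V_T^{-1/2}\sum_{t<T}a_tw_t^\top\|^2=O(1+\log\det V_T)$.
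- **(F3)** ([16] and Doob's inequality) For martingale differences and $1<\theta\le2$, we have $\mathbb E\sup_K|\sum_{k<K}\xi_k|^\theta\le C_\theta\sum_k\mathbb E|\xi_k|^\theta$.

### A.1 Approximate Trajectories

The next lemma uses a martingale multiplier, as in information-relaxation duality [17].

**Lemma 1.** Let $h$ be adapted, with $\sum_{t<T}\|r_t(h)\|=o(T)$ almost surely. Then, almost surely:

- (i) $\liminf_T\frac1T\sum_{t<T}c_t(h_t)\ge J^\star$;
- (ii) if $\limsup_T\frac1T\sum_{t<T}c_t(h_t)\le J^\star<\infty$, then $\|h-h^\star\|_{\rm av}=0$.

*Proof.* For $\lambda\in\mathbb N$, let $y=y^\lambda$ minimize $\mathbb E[c_0(y_0)+\lambda\|r_0(y)\|^2]$ over $\mathcal H$. Its value $J_\lambda$ is nondecreasing in $\lambda$ and at most $J^\star$. If $J_\lambda$ stays bounded, any weak limit point of $y^\lambda$ is feasible and costs at most $\lim J_\lambda$. Hence $J_\lambda\uparrow J^\star$. When $J^\star<\infty$, expanding the quadratic objective around its minimizer gives
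$$\mathbb E\,c_0(h_0^\star-y_0)\le J^\star-J_\lambda. \tag{A.1}$$

Put $g_t=\lambda r_t(y)$ and $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$. By stationarity, the first-order condition reads
$$M_{\omega_t}y_t=(g_{t-1},0)-\Theta_{\omega_t}^\top\bar g_t .$$
Let $d=h-y$, so that $\Theta_{\omega_t}d_t-d^x_{t+1}=r_t(h)-r_t(y)$. Summation by parts gives
$$\begin{aligned}\sum_{t<T}d_t^\top M_{\omega_t}y_t={}&\lambda\sum_{t<T-1}\|r_t(y)\|^2+g_{-1}^\top d^x_0-g_{T-1}^\top\Theta_{\omega_{T-1}}d_{T-1}\\&-\sum_{t<T-1}g_t^\top r_t(h)+\sum_{t<T}(g_t-\bar g_t)^\top\Theta_{\omega_t}d_t .\end{aligned}$$

Consider any sequence of horizons along which $\sum_{t<T}\|h_t\|^2=O(T)$. Along it, $\sum_{t<T}\|d_t\|^2$ and $\sum_{t<T-1}\|r_t(h)\|^2$ are also $O(T)$. The two boundary terms are $o(T)$, since the ergodic theorem gives $g_T=o(\sqrt T)$.

In the last two sums, split $g_t=g_t'+g_t''$ with $g_t'=g_t\mathbf 1\{\|g_t\|\le K\}$, and split $\bar g_t$ accordingly. The part $g'$ contributes $o(T)$, by the hypothesis on $r(h)$ and by (F1). The part $g''$ contributes at most $O(T)\|g_0''\|_{L^2}+o(T)$, by Cauchy–Schwarz and the ergodic theorem. The constant in this $O(T)$ does not depend on $K$. Letting $K\to\infty$ through the integers shows that both sums are $o(T)$.

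Expanding $c_t(y_t+d_t)$ now yields, along the chosen horizons,
$$\sum_{t<T}c_t(h_t)\ge TJ_\lambda+\sum_{t<T}c_t(d_t)-o(T).$$
If the lower limit in (i) is finite, apply this along horizons that attain it and let $\lambda\to\infty$. This proves (i). Under the hypothesis of (ii), the inequality holds for all horizons and gives $\|h-y\|_{\rm av}^2\le C(J^\star-J_\lambda)$. Combine this with (A.1) and let $\lambda\to\infty$. ∎

### A.2 Proof of Proposition 1

For $t\ge0$, define $H_t=\sigma_w^{-2}\mathbb E[h^\star_tw_{-1}^\top\mid\omega]$. This matrix depends only on $\omega_{\le t}$. It satisfies $H_0^x=I$ and $H^x_{t+1}=\Theta_{\omega_t}H_t$. Stationarity and Bessel's inequality give
$$\sum_{t\ge0}\mathbb E\|H_t\|_F^2\le\sigma_w^{-2}\,\mathbb E\|h_0^\star\|^2<\infty .$$

For each word $\alpha$ of length $k+1$ and positive probability, fix a past $\pi_\alpha$ that ends in $\alpha$, satisfies (3.1), and has $\mathbb E[\sum_t\|H_t\|^2\mid\omega_{\le0}=\pi_\alpha]<\infty$.

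Define a block gain as follows. Use zero input before time $k$. Then read $\alpha=\omega_{0:k}$ and use $u_{k+t}=H_t^u(\pi_\alpha,\omega_{k+1:k+t})x_k$. On words of probability zero, use zero input. By (3.1), the law of the future given $\omega_{\le k}$ is at most $\kappa^2$ times its law given $\pi_\alpha$. Thus
$$\mathbb E[\|\Phi_U\|^2\mid\omega_{\le k}]\le C_k\kappa^2\max_\alpha\mathbb E[\|H_{m-k}\|^2\mid\omega_{\le0}=\pi_\alpha].$$
The right side tends to zero as $m\to\infty$. ∎

## Appendix B: Analysis of Algorithm 1

Let $\mathcal G_t=\mathcal F_t\vee\sigma(z_r:r<t)$. Modes of probability zero never occur, so we discard them. By continuity, we can fix a rational block gain $U$ of length $m$ with
$$\mathbb E[\|\Phi_U(\omega_{0:m-1})\|^2\mid\omega_{\le0}]\le1/3 .$$

### B.1 Supporting Lemmas

**Lemma 2 (Pathwise gain).** There are $\varepsilon,C>0$, depending only on the plant and $U$, with the following properties. Let $\tau$ be a $\mathcal G$-stopping time, and let $e_\tau$ be $\mathcal G_\tau$-measurable. On $\{\tau<\infty\}$, run $U$ from time $\tau$ on
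$$e_{t+1}=(\Theta_{\omega_t}+\Delta_t)(e_t,v_t)+\rho_t,$$
where $\Delta_t$ and $\rho_t$ are $\mathcal G_{t+1}$-measurable.

(i) Suppose $\|\Delta_t\|\le\varepsilon$ and $\|\rho_t\|\le\ell_t^2$ for all $t$. Then there is $Z\ge0$ with $\mathbb E[Z\mid\mathcal G_\tau]\le C$ such that, at every block boundary $t$,
$$\sum_{r=\tau}^{t-1}\|(e_r,v_r)\|^2\le C\sum_{r=\tau}^{t-1}\|\rho_r\|^2+Z\big(\|e_\tau\|^2+t/\ell_t\big).$$

(ii) Suppose $\tau=0$ and, almost surely, the two bounds hold for all large $t$. Then $\|(e,v)\|_{\rm av}\le C\|\rho\|_{\rm av}$ almost surely.

*Proof.* (i) Work conditionally on $\mathcal G_\tau$. Put $t_k=\tau+km$ and $X_k=\|e_{t_k}\|^2$, and let $S_k$ be the sum of $\|\rho_t\|^2$ over block $k$. The sum of $\|(e_t,v_t)\|^2$ over that block is at most $C(X_k+S_k)$. Moreover,
$$X_{k+1}\le\psi_kX_k+CS_k,\qquad\psi_k=1.1\big(\|\Phi_U(\omega_{t_k:t_{k+1}-1})\|+C\varepsilon\big)^2 .$$
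For small $\varepsilon$, we have $\bar\psi_k:=\mathbb E[\psi_k\mid\mathcal G_{t_k}]\le0.4$. Since $\psi_k$ is bounded, there is also $\theta\in(1,2]$ with $\mathbb E[\psi_k^\theta\mid\mathcal G_{t_k}]\le1/2$.

Let $\Pi_k=\psi_0\cdots\psi_{k-1}$, $Y_0=0$ and $Y_{k+1}=\psi_kY_k+CS_k$. Then $X_k\le X_0\Pi_k+Y_k$ and $\mathbb E\sum_k\Pi_k\le2$. Minkowski's inequality gives $\|Y_{k+1}\|_{L^\theta}\le2^{-1/\theta}\|Y_k\|_{L^\theta}+C\ell_{t_{k+1}}^4$, so $\|Y_k\|_{L^\theta}\le C\ell_{t_k}^4$. Summing the recursion for $Y$ gives
$$\sum_{k\le K}Y_k\le C\sum_{k<K}S_k+2|N_K|,\qquad N_K=\sum_{k<K}(\psi_k-\bar\psi_k)Y_k .$$

Fix $\beta\in(1/\theta,1)$ and set
$$Z'=\sup_K\Big|\sum_{k<K}t_{k+1}^{-\beta}(\psi_k-\bar\psi_k)Y_k\Big| .$$
By (F3), $\mathbb EZ'^\theta\le C\sum_{t\ge1}\ell_t^{4\theta}t^{-\beta\theta}\le C$. Abel summation gives $|N_K|\le2Z't_K^\beta\le CZ't_K/\ell_{t_K}$. Take $Z=C(Z'+\sum_k\Pi_k)$.

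(ii) Apply (i) from each deterministic block boundary, replacing $\Delta_t$ or $\rho_t$ by zero whenever it violates its bound. Almost surely, no replacement occurs after some boundary. ∎

**Lemma 3 (Identification).** Almost surely, every sufficiently large $T$ with $\sum_{t<T}\|h_t\|^2\le2T^{1.1}$ satisfies $\max_i\|\hat\Theta_{T,i}-\Theta_i\|\le T^{-0.1}$.

*Proof.* Condition on the modes and fix $i$. All sums run over the times $1\le t<T$ with $\omega_t=i$. Their number $N$ is of order $T$, by ergodicity. Let $\varsigma=\sum(t+1)^{-1/4}\ge NT^{-1/4}$. For the horizons in question, (F1) gives
$$\sum z_tx_t^\top=O(T^{0.6}),\qquad\sum z_tu_t^\top=\varsigma I+O(T^{0.6}),\qquad\sum w_{t-1}x_t^\top=\sigma_w^2NI+O(T^{0.6}).$$
Cauchy–Schwarz gives $\sum w_{t-1}u_t^\top=O(T^{1.05})$.

For a unit vector $\xi=(\xi^x,\xi^u)$, put $\chi^2=\sum(\xi^\top h_t)^2$. Both $\sum z_th_t^\top\xi$ and $\sum w_{t-1}h_t^\top\xi$ are $O(\sqrt T\chi)$. Comparing with the preceding estimates gives, in turn,
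$$\|\xi^u\|=O(T^{-0.25}\chi+T^{-0.15}),\qquad\|\xi^x\|=O(T^{-0.2}\chi+T^{-0.1}).$$
These bounds are uniform in $\xi$. So the smallest eigenvalue of $\sum h_th_t^\top$ is at least of order $T^{0.4}$. By (F2), the estimation error is $O(T^{-0.2}\sqrt{\log T})$. ∎

### B.2 Proof of Theorem 1

Running $U$ directly on the state gives finite average cost, by Lemma 2(ii) with $\rho=w$. Lemma 1(i) then gives $J^\star<\infty$. All statements below hold almost surely.

**Step 1: The test fails finitely often.** The tracking error satisfies
$$e_{t+1}=\Theta_{\omega_t}(e_t,v_t)+\rho_t,\qquad\rho_t=r_t(\tilde h)+(t+1)^{-1/4}B_{\omega_t}z_t. \tag{B.1}$$
By clipping and Gaussian tails, $\|\rho_t\|\le\ell_t^2$ for all large $t$.

Call the period during which index $j$ is in use *trial $j$*. For each $j$ with $U_j=U$, apply Lemma 2(i) from the start of trial $j$, if that trial starts. Take $\Delta=0$, and replace $\rho_t$ by zero when $\|\rho_t\|>\ell_t^2$ or the trial has ended. By Markov's inequality and Borel–Cantelli, the resulting variables satisfy $Z_j\le j^2$ for all large such $j$.

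Suppose the test fails infinitely often, and take a large $j$ with $U_j=U$. Its trial starts late, so no replacement occurs during it. At each of its tests,
$$E_t\le C\sum_{r=\tau}^{t-1}\|\rho_r\|^2+j^2(\|e_\tau\|^2+t/\ell_t).$$

- If $t$ is not calm, use $\sum\|\rho_r\|^2\le t\ell_t^4\le t^{1.05}$. The test is passed because $C+j^2\le j^3$.
- If $t$ is calm, Lemma 3 gives $\sum\|\rho_r\|^2\le2\hat E_t+2t^{-0.2}E_t$. Hence $E_t\le4C\hat E_t+2j^2(\|e_\tau\|^2+t/\ell_t)$, and the test is again passed.

So this trial never ends, a contradiction. From now on, $j$ and $\tau$ denote their final values.

**Step 2: The estimates converge.** At a block boundary $t>\tau$ that is not calm, the test gives $E_t=O(t^{1.05})$. Since
$$h_r=\tilde h_r+(e_r,v_r)+(0,(r+1)^{-1/4}z_r), \tag{B.2}$$
we get $\sum_{r<t}\|h_r\|^2=O(t^{1.05})$. For large $t$ this would make $t$ calm. Therefore all late boundaries are calm, and Lemma 3 applies at every large time.

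Eventually $\|w_t\|\le\ell_t$, and then $\|\hat w_t-w_t\|\le t^{-0.1}\|h_t\|$. Summing over dyadic intervals gives $\sum_{t<T}\|\hat w_t-w_t\|^2=O(T^{0.9})$.

**Step 3: Some simulations are nearly optimal.** Take $k$ with $U_k=U$. Then
$$e^k_{t+1}=\hat\Theta_{t,\omega_t}(e^k_t,v^k_t)+\rho^k_t,\qquad\rho^k_t=\hat\Theta_{t,\omega_t}\hat f_{k,t}+\hat w_t-\hat f^x_{k,t+1}.$$
The function $f_k$ is bounded and Lipschitz on a finite window. Step 2 therefore gives $\|\hat f_k-f_k\|_{\rm av}=0$ and $\|\rho^k-r(f_k)\|_{\rm av}=0$. Also $\rho_t^k=O(\ell_t)$, so Lemma 2(ii) applies. Using the ergodic theorem and $r(h^\star)=0$, we obtain
$$\|h^k-h^\star\|_{\rm av}\le\|f_k-h^\star\|_{L^2}+C\|r_0(f_k)\|_{L^2}\le C\|f_k-h^\star\|_{L^2}.$$
The constant does not depend on $k$. By density of $\mathcal D$,
$$\inf_k\limsup_T C_{T,k}/T\le J^\star. \tag{B.3}$$

**Step 4: The mixture approaches $h^\star$.** Let $\eta_t=(t+1)^{-1/2}$ and $\pi_k=2^{-k}$, and define
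$$\bar c_t=\sum_kq_{t,k}c_t(h_t^k),\qquad\Psi_t=-\eta_t^{-1}\log\sum_k\pi_ke^{-\eta_tC_{t,k}} .$$
Every probability vector $q$ satisfies
$$\sum_kq_kC_{t,k}+\eta_t^{-1}\mathrm{KL}(q\|\pi)=\Psi_t+\eta_t^{-1}\mathrm{KL}(q\|q_t).$$
Use this identity at times $t$ and $t-1$, both with $q=q_t$. Since $\eta_t\le\eta_{t-1}$, it gives $\Psi_t\ge\Psi_{t-1}+\bar c_t+\sqrt t\,\mathrm{KL}(q_t\|q_{t-1})$. Also $\Psi_0\ge\bar c_0$. Hence, for every $k$,
$$\sum_{t\le T}\bar c_t+\sum_{t=1}^T\sqrt t\,\mathrm{KL}(q_t\|q_{t-1})\le\Psi_T\le C_{T,k}+k\sqrt{T+1}. \tag{B.4}$$

By convexity, $c_t(\bar h_t)\le\bar c_t$. So (B.3) and (B.4) give $\limsup_T\frac1T\sum_{t<T}c_t(\bar h_t)\le J^\star$. Put $\delta_t=\|q_{t+1}-q_t\|_1$. By (B.4), Pinsker's inequality and Cauchy–Schwarz, $\sum_{t<T}\delta_t=O(T^{3/4})$.

The simulated dynamics imply
$$r_t(\bar h)=(\Theta_{\omega_t}-\hat\Theta_{t,\omega_t})\bar h_t+(w_t-\hat w_t)+\sum_k(q_{t,k}-q_{t+1,k})x^k_{t+1}.$$
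The first two terms have zero $\|\cdot\|_{\rm av}$. For large $t$, the squared norm of the third is at most
$$\delta_t\sum_k(q_{t,k}+q_{t+1,k})\|x^k_{t+1}\|^2\le C\delta_t\big(\bar c_t+\bar c_{t+1}+\|\hat w_t\|^2\big).$$
Cauchy–Schwarz now gives $\sum_{t<T}\|r_t(\bar h)\|=o(T)$. By Lemma 1(ii), $\|\bar h-h^\star\|_{\rm av}=0$.

**Step 5: The plant tracks the mixture.** We have
$$\|\tilde h_t-h^\star_t\|\le\|\bar h_t-h^\star_t\|+\|h^\star_t\|\mathbf 1\{\|h^\star_t\|>\ell_t\}.$$
Since $\ell_t\to\infty$ and $h^\star\in L^2$, the ergodic theorem gives $\|\tilde h-h^\star\|_{\rm av}=0$. By (B.1), $\|\rho\|_{\rm av}=0$.

Every late block boundary is calm and passes the test. With Lemma 3, this gives
$$E_t\le j^3\Big(\|e_\tau\|^2+t/\ell_t+2\sum_{r<t}\|\rho_r\|^2+2t^{-0.2}E_t\Big).$$
Thus $E_t=o(t)$, and (B.2) gives $\|h-h^\star\|_{\rm av}=0$. The average cost of $h^\star$ converges to $J^\star$ by the ergodic theorem, so that of $h$ does too. ∎

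## Appendix C: Proof of the Impossibility Result

### C.1 Hard Words

Let $\nu$ be a law on $[s]^m$. Define Riccati matrices $P_t=P_t(\omega_{0:t})$ by $P_m=0$, $\bar P_t=\mathbb E_\nu[P_{t+1}\mid\omega_{0:t}]$, and
$$x^\top P_tx=\min_u\Big\{\|x\|^2+\|u\|^2+(A_{\omega_t}x+B_{\omega_t}u)^\top\bar P_t(A_{\omega_t}x+B_{\omega_t}u)\Big\}.$$
Let $y_0,\dots,y_{m-1}$ be the noisy state-input trajectory from the zero state under the minimizing feedback. Set $V(\nu)=\mathbb E\sum_{t<m}\|y_t\|^2$.

**Lemma 4.** Suppose the plant is not uniformly stabilizable. For every $\Lambda>0$, there are $m$ and $\nu$ with $V(\nu)\ge\Lambda m$.

*Proof.* Suppose instead that $V(\nu)<\Lambda m$ for all $m$ and $\nu$. Consider policies of the form $u_t=\sum_{r<t}G_{t,r}(\omega_{0:t})w_r$. For a fixed word $\alpha\in[s]^m$, the cost $F(\alpha,G)=\mathbb E_w\sum_{t<m}\|h_t\|^2$ is convex in the finite-dimensional parameter $G$. The Riccati policy has this form. The minimax theorem therefore gives
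$$\inf_G\max_\alpha F(\alpha,G)=\max_\nu\inf_G\mathbb E_\nu F(\alpha,G)<\Lambda m .$$

Fix $G$ with $F(\alpha,G)\le\Lambda m$ for all $\alpha$. Along each word and for $t\geq1$, define
$$\Sigma_t=\mathbb E_w[x_tx_t^\top],\qquad K_t=\mathbb E_w[u_tx_t^\top]\Sigma_t^{-1},\qquad L_t=A_{\omega_t}+B_{\omega_t}K_t .$$
The gain $K_t$ depends only on $\omega_{0:t}$. Since $u_t-K_tx_t$ is uncorrelated with $x_t$,
$$L_t\Sigma_tL_t^\top\preceq\Sigma_{t+1}-\sigma_w^2I\preceq\Big(1-\frac{\sigma_w^2}{\operatorname{tr}\Sigma_{t+1}}\Big)\Sigma_{t+1}.$$
We have $\Sigma_1=\sigma_w^2I$ and $\sum_{t<m}\operatorname{tr}\Sigma_t\le\Lambda m$. By Cauchy–Schwarz, $\sum_{t=2}^{m-1}1/\operatorname{tr}\Sigma_t\ge(m-2)^2/(\Lambda m)$. Iterating the last display gives
$$\|L_{m-2}\cdots L_1\|^2\le\frac{\Lambda m}{\sigma_w^2}\exp\Big(-\frac{\sigma_w^2(m-2)^2}{\Lambda m}\Big).$$
For large $m$ this is at most $1/4$ on every word. Fixing $\omega_0=1$, the matrices $K_tL_{t-1}\cdots L_1$ form a uniformly stabilizing block gain of length $m-2$. This is a contradiction. ∎

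**Lemma 5.** Suppose the plant is not uniformly stabilizable, and fix $\Lambda,\delta>0$. There are arbitrarily large $a$ and random words of length $a$ on which every controller, from every initial state, satisfies
$$\mathbb P\Big(\sum_{t<a}\|h_t\|^2\ge\Lambda a\Big)\ge1-\delta .$$

*Proof.* Choose $\nu$ with $V(\nu)\ge2\Lambda m$. Concatenate $N$ independent draws from $\nu$, so that $a=Nm$. On each segment, let $y$ be the Riccati trajectory restarted from zero.

With the Riccati matrices indexed within the segment, put $g_t=P_{t+1}(\Theta_{\omega_t}y_t+w_t)$ and $\bar g_t=\bar P_t\Theta_{\omega_t}y_t$. Thus $g_t=0$ at the last step of each segment. Set $g_{-1}=0$. The Riccati equations give
$$y_t=(g_{t-1},0)-\Theta_{\omega_t}^\top\bar g_t .$$
The difference $d=h-y$ satisfies $d^x_{t+1}=\Theta_{\omega_t}d_t$ within each segment. Summation by parts yields
$$\sum_{t<a}\|h_t\|^2=\sum_{t<a}\|y_t\|^2+\sum_{t<a}\|d_t\|^2+2\sum_{t<a}\xi_t^\top d_t,\qquad\xi_t=\Theta_{\omega_t}^\top(g_t-\bar g_t). \tag{C.1}$$

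Write $\mathbb E_t$ for expectation given $\omega_{0:t}$, $w_{0:t-1}$ and the private randomness. Then $\mathbb E_t\xi_t=0$. The variables $\xi_t$ have uniformly bounded moments of each order and do not depend on the controller. So, with probability tending to one as $N\to\infty$,
$$\max_{t<a}\big(\|\xi_t\|^2+\mathbb E_t\|\xi_t\|^2\big)\le\sqrt N\qquad\text{and}\qquad\sum_{t<a}\|y_t\|^2\ge\tfrac32\Lambda a .$$

Put $X_t=-\xi_t^\top d_t/\sqrt N$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies, as in [18], that
$$\mathbb E\exp\sum_{t<a}\Big(X_t-\tfrac12X_t^2-\tfrac12\mathbb E_tX_t^2\Big)\le1 .$$
The exponent is therefore at most $\log N$ with probability at least $1-1/N$. On the intersection of these events,
$$\sum_{t<a}\|d_t\|^2+2\sum_{t<a}\xi_t^\top d_t\ge-2\sqrt N\log N .$$
Substitute this into (C.1) and take $N$ large. None of the probability bounds depends on the controller or the initial state. ∎

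### C.2 Proof of Theorem 2

With one mode, preview carries no information, so $s\ge2$. Let $m_0$ be the preview length. Let $b_0\ge2m_0$ be a large integer, chosen below in terms of the plant alone.

**The codebook.** For $k=1,2,\dots$, apply Lemma 5 with $\Lambda=8^k$ and $\delta=2^{-k}$. This gives a random word $\gamma_k$ of deterministic length $a_k\ge b_{k-1}$. Draw these words independently. Define the codeword of level $k$ by
$$W_k=\underbrace{1\cdots1}_{a_k+1}\ \ 2\ \ \gamma_k\ \ \underbrace{2\cdots2}_{b_{k-1}},\qquad b_k=|W_k|\le4a_k .$$
Its initial run of ones is the *header*, and the rest is the *body*. Both $a_k$ and $b_k$ are strictly increasing.

For a fixed codebook $\gamma=(\gamma_k)$, concatenate codewords whose levels are i.i.d. with probabilities proportional to $2^{-k}/b_k$. The mean codeword length is finite. Hence the pair (level, position) is an irreducible positive recurrent Markov chain. Its stationary version produces a stationary ergodic mode law $\mu_\gamma$.

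**Decoding.** Call level $j$ *active* at time $t$ if some completed maximal run of exactly $a_j+1$ ones began during $[t-b_j+1,t]$.

Such a run is either a header of level $j$, or lies inside some $\gamma_k$ with $k>j$. In both cases, the $b_j$ positions starting at the run lie in a single codeword. In the second case this follows from $b_j\le b_{k-1}$.

Consequently, no level is active during a header. During the body of $W_k$, the largest active level is $k$, and its only witness is the current header. A controller that knows $\gamma$ can therefore tell whether it is in a header, and can locate itself exactly within a body. From the second codeword on, this uses only modes observed since time zero.

**Proof of (i).** During a header, forecast that all future modes equal one. During a body, forecast the rest of the codeword followed by ones. Cut time into windows of length $m_0$. In each window, apply the preview inputs for the word forecast at its start. Use zero input until decoding begins, and note that any errors made during the first codeword are finite in number.

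After the first codeword, a forecast is wrong only if a body begins within its window. Such beginnings are more than $b_0$ steps apart. The noise-free map of a window has norm at most $1/2$ when the forecast is right, and at most a plant-dependent constant otherwise. Choose $b_0$ so large that products of these maps decay geometrically, with plant-dependent constants.

Young's convolution inequality then gives $\|h\|_{\rm av}^2\le C\|w\|_{\rm av}^2=Cn\sigma_w^2$. Together with Lemma 1(i), this proves (i) for every codebook.

**Proof of (ii).** Fix any controller, and let the codebook be random. Number the codewords that follow the one covering time zero. Let $I_k$ be the number of the first one of level $k$, and let $T_k$ be the time just after it ends.

The variable $I_k$ is geometric with mean $O(2^kb_k)$. By Markov's inequality and Borel–Cantelli, $I_k=O(k^22^kb_k)$ almost surely. The strong law for the codeword lengths gives
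$$T_k=O(k^22^ka_k). \tag{C.2}$$

Condition on the (level, position) process, and take any $k$ other than the level at time zero. Everything that precedes the first appearance of $\gamma_k$ is independent of $\gamma_k$ and of the subsequent noise. Lemma 5 therefore applies conditionally on that history. With probability at least $1-2^{-k}$,
$$\sum_{t<T_k}\|h_t\|^2\ge8^ka_k .$$
By Borel–Cantelli, this holds for all large $k$. Combining it with (C.2) and $M_i\succ0$ gives
$$\frac1{T_k}\sum_{t<T_k}c_t(h_t)\longrightarrow\infty\qquad\text{almost surely.}$$
By Fubini's theorem, for almost every fixed codebook $\gamma$ the controller has unbounded average cost almost surely under $\mu_\gamma$. Any such $\gamma$ proves the theorem. ∎
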